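# Robust Duality and Long-Horizon Universality for Conservative Endpoint Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional critics are often made conservative by downweighting high returns in every Bellman target. We determine what this recursion computes when rewards are bounded and each target is fitted exactly. Hard truncation of a fraction $\rho$ solves a robust evaluation problem: an adversary may multiply the probability of any $n$-step history by at most $\beta^n$, where $\beta=1/(1-\rho)$. At long horizons, finite endpoint pools solve the same problem. Discarding $k$ of $K$ endpoints corresponds to $\beta=K/(K-k)$. Resampling $K$ endpoints under an exponential tilt corresponds to $\beta=K$, for every fixed positive tilt strength.

More precisely, consider a finite irreducible chain with horizon $H$, and a budget $\beta$ too small to force the worst possible rewards. Every fixed point of each of these rules is within a horizon-independent Wasserstein distance of the point $gH+AH^{1/3}$, where $g$ and $A$ are explicit and depend on the rule only through $\beta$. Under the same assumptions, removing lower-tail mass $\delta$ raises the truncated value by order $H/\log^2(1/\delta)$ at long horizons. Under analogous assumptions on a finite MDP, a stationary policy solves the robust control problem up to $O(H^{1/3})$.

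## 1 Introduction

A distributional critic models the law of the return (Bellemare et al., 2017), so it can counter overestimation by reshaping its own targets. Truncated quantile critics (TQC) discard the largest target atoms (Kuznetsov et al., 2020). Li et al. (2026) train a flow critic on a pool of $K$ sampled Bellman endpoints and propose to truncate or exponentially tilt that pool. These methods reweight outcomes, unlike methods that subtract a penalty from each quantile (Iwaki and Osogami, 2026).

Existing guarantees say little about the resulting value. Li et al. prove that the distorted operator contracts when $\gamma L_g<1$, where $L_g$ is the Wasserstein Lipschitz constant of the distortion. They also prove that convergent iterations are pessimistic. For truncation in $W_1$, their condition requires $\rho<1-\gamma$, and neither result quantifies the pessimism.

Robust interpretations are known for other criteria. Nested risk measures constrain an adversary separately at each step (Ruszczyński, 2010; Osogami, 2012). Static CVaR gives it one total budget (Chow et al., 2015). Two-atom distributional backups correspond to a robust MDP on a doubled state space (Achab and Neu, 2021). Our duality is closest to that of Chow et al., but here the budget grows with time and can be saved.

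Our starting point is that each conservative backup multiplies the far lower tail by a constant $\beta$. The distribution function therefore obeys a discounted Fisher–KPP recursion, and its position is determined by that tail. How the rule treats typical returns affects the value only by a bounded amount.

This connects critics to the study of fronts. For one state and the minimum of $K$ endpoints, the fixed point is the law of the minimum of a discounted branching random walk (Athreya, 1985; Aïdékon et al., 2024). Our leading term is the classical branching speed (Biggins, 1976). Cube-root corrections and their Airy constant are known for time-inhomogeneous branching (Fang and Zeitouni, 2012; Mallein, 2015; Maillard and Zeitouni, 2016). The effect of a tail cutoff is due to Brunet and Derrida (1997); see also Bérard and Gouéré (2010). Bouin et al. (2020) treat nonlocal fronts without a comparison principle. We take the Airy and sine profiles from this literature and give direct proofs for discounted Markov rewards.

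Our main contributions are:

- **Exact robust duality.** For every discount and truncation level, the hard-truncated critic is the stochastically smallest return law available to an adversary with an accumulating likelihood-ratio budget.
- **A universal value.** On finite irreducible chains with an unsaturated budget (Section 2.3), we locate every fixed point of a class of reweighting rules up to $O(1)$. The rules need not be monotone or contractive.
- **Consequences for representation and control.** Under the same conditions we quantify the effect of finite tail resolution and, in finite MDPs, identify a nearly optimal stationary policy. We also give an example where the TQC fixed point stays bounded while exact truncation has value of order $H$.

## 2 Preliminaries

We introduce return laws, the reweighting rules, and the constants that appear in the results.

### 2.1 MDPs and Return Laws

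A fixed policy induces a Markov reward process with kernel $P(dr,ds'\mid s)$ on a state space $\mathcal S$. Rewards lie in $[0,1]$. Let $P_s$ be the path law from $s$, and set

$$H=\frac1{1-\gamma},\qquad Z_n=\sum_{j<n}\gamma^jR_j,\qquad Z=\lim_n Z_n .$$

A *critic* is a family of laws $\nu(s)$ on $[0,H]$, with distribution functions $F(s,\cdot)$ and means $V(s)$. The Bellman operator acts on distribution functions, and on any measurable $f$ for which the expectation exists, by

$$(Tf)(s,x)=\mathbb E_s\,f\Big(S',\frac{x-R}{\gamma}\Big).$$

### 2.2 Conservative Endpoint Rules

A *rule* $D$ maps a distribution function $G$ to another one, $DG$. We have three examples, each with a *budget* $\beta>1$.

| Rule | Definition | $\beta$ |
|---|---|---|
| Hard truncation | $DG=\min\{1,G/(1-\rho)\}$ | $1/(1-\rho)$ |
| Pool truncation | Draw $Y_1,\dots,Y_K$ i.i.d. from $G$, discard the $k$ largest ($1\le k<K$), and select uniformly from the rest | $K/(K-k)$ |
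| Pool tilt | Draw $K\ge2$ endpoints and select $Y_j$ with probability proportional to $e^{-\eta Y_j}$ | $K$ |

The strength $\eta$ may depend on the state and the pool, provided $\eta\ge\eta_0>0$.

A flow critic implements a pool rule as follows. Draw an anchor $I$ with the selection probabilities $p_j$, and set $X_t=(1-t)\epsilon+tY_I$ with $\epsilon\sim\mathcal N(0,1)$. Regress to the average of the directions $(Y_j-X_t)/(1-t)$, weighted by $p_j$ times the bridge likelihood of $Y_j$. By Bayes' rule, this target is the conditional mean of $Y_I-\epsilon$ given $X_t$ and the pool. The population field is therefore the flow-matching field of $DG$.

Li et al. use these weights with a uniformly drawn anchor. At finite $K$ that gives a different field, which we do not analyze. Their population truncation is our first rule for continuous laws.

The rule is applied to the endpoint $r+\gamma Z(s',A')$ of one transition. Truncation commutes with this affine map, and a tilt is only rescaled by $\gamma$. Let $\nu(s')$ be the reweighted law of $Z(s',A')$. An exactly fitted stationary critic then satisfies

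$$F=DTF. \tag{1}$$

We call $D$ *$(\beta,b)$-admissible*, with $b\ge1$, if for all $G$, $x$ and $y\ge0$,

$$G(x)\le DG(x)\le\beta G(x), \tag{A1}$$

$$DG(x)\ge\beta G(x)\big(1-bG(x+y)-be^{-y/b}\big), \tag{A2}$$

$$DG(x+y)\ge G(x)+G(x)\big(1-G(x)\big)/b-be^{-y/b}. \tag{A3}$$

Thus $D$ is pessimistic, multiplies the far lower tail by nearly $\beta$, and moves some weight downward at every level. The rule may vary with $s$ and $\gamma$. Appendix A.2 shows that all three examples are admissible.

### 2.3 Entropy-Constrained Average Reward

Suppose $\mathcal S$ is finite and the chain is irreducible. Let $e^{\Lambda(\vartheta)}$ and $\varphi_\vartheta>0$ be the Perron root and right eigenvector of the matrix $\mathbb E_s[e^{-\vartheta R};S'=s']$. We normalize $\varphi_\vartheta$ to equal $1$ at a reference state. Define

$$g=\sup_{\vartheta>0}\,-\frac{\Lambda(\vartheta)+\log\beta}{\vartheta}. \tag{2}$$

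This is a long-run form of entropic value-at-risk (Ahmadi-Javid, 2012).

We call the budget *unsaturated* if the supremum is attained, at $\theta$ say. Then

$$\theta\Lambda'(\theta)-\Lambda(\theta)=\log\beta,\qquad g=-\Lambda'(\theta),\qquad \sigma^2:=\Lambda''(\theta)>0. \tag{3}$$

The last inequality uses the standard fact that $\Lambda$ is analytic and is either linear or has $\Lambda''>0$ everywhere. Unless $\Lambda$ is linear, all budgets close enough to $1$ are unsaturated.

## 3 Main Results

### 3.1 Truncation as Robust Evaluation

Let $\mathcal F_n$ be generated by the first $n$ transitions. Consider the path laws

$$\mathcal U_\beta(s)=\{Q:\ Q\le\beta^nP_s\text{ on }\mathcal F_n\text{ for all }n\}.$$

The adversary receives $\log\beta$ nats of log-likelihood ratio per step. It may save them for later but cannot borrow.

**Theorem 1 (Robust duality).** *Let $\mathcal S$ be a standard Borel space, $\gamma\in(0,1)$ and $\beta>1$. For hard truncation, (1) has a unique solution $F^\beta$, and*

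$$F^\beta(s,x)=\max_{Q\in\mathcal U_\beta(s)}Q(Z\le x).$$

*A single $Q$ attains the maximum for all $x$. In particular, $V^\beta(s)=\min_{Q\in\mathcal U_\beta(s)}\mathbb E_QZ$.*

Appendix B.1 gives the proof.

### 3.2 The Universal Long-Horizon Value

Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 2 (Universality).** *Let the chain be finite and irreducible, and let $\beta$ be unsaturated. Put*

$$x_\star=gH+a_1\Big(\frac{\sigma^2H}{2\theta}\Big)^{1/3}.$$

*There is $C=C(P,\beta,b)$ such that, for every $\gamma$, every $(\beta,b)$-admissible rule, every solution of (1), and every state $s$,*

$$W_2\big(\nu(s),\delta_{x_\star}\big)\le C
\qquad\text{and}\qquad
0\le V(s)-\min_{Q\in\mathcal U_\beta(s)}\mathbb E_QZ\le C .$$

Solutions exist for all three rules with constant parameters, by the Schauder–Tychonoff theorem. Uniqueness is not required. The proof is in Appendix B.2.

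The theorem has three consequences.

- **The pool size sets the pessimism of a tilt.** The tilt strength enters only through $C$, which may be large for weak tilts. Likewise, discarding one endpoint in eight and exactly truncating one eighth of the mass give values within $O(1)$ of each other.
- **The learned law has bounded variance.** The true return has variance of order $H$, so the spread of a conservative critic does not measure it.
- **Truncation has a square-root cost.** Expanding (3) as $\rho\to0$ gives $g=\bar r-\sqrt{2\Lambda''(0)\rho}+O(\rho)$, where $\bar r$ is the true average reward.

The leading term does not need an unsaturated budget.

**Corollary 1 (All budgets).** *On a finite irreducible chain, fix any $\beta>1$ and $b$. Then $V(s)/H\to g$ as $\gamma\to1$, uniformly over $(\beta,b)$-admissible rules and solutions of (1).*

### 3.3 Finite Tail Resolution

Because the lower tail determines the value, small changes to that tail have large effects. Consider rules $DG=h\circ G$, where $h:[0,1]\to[0,1]$ is nondecreasing and right-continuous, and

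$$\min\{1,\beta(u-\delta)\}\le h(u)\le\beta u\,\mathbf 1\{u\ge\delta\}. \tag{4}$$

This includes truncation after deleting the lowest mass $\delta$. With $\delta=1/m$, it also includes truncation of $m$ atoms placed at quantile levels $i/m$.

TQC uses the levels $(i-\frac12)/m$. Dropping $k$ of its $m$ atoms, with $1\le k<m$, gives

$$h(u)=\min\{1,\beta\lfloor mu+\tfrac12\rfloor/m\},\qquad \beta=m/(m-k). \tag{5}$$

**Theorem 3 (Resolution error).**

*(a) Let the chain be finite and irreducible, and let $\beta$ be unsaturated. Let $h$ satisfy (4), and put $L=\log(1/\delta)$. There is $C=C(P,\beta)$ such that, if $L\ge C$ and $H\ge CL^3$, the solution of (1) satisfies*

$$\Big|V(s)-gH-\frac{\pi^2\theta\sigma^2}{2}\,\frac H{L^2}\Big|\le C\Big(\frac H{L^3}+L\Big).$$

*(b) Take one state with Bernoulli$(p)$ rewards, $p<\frac12$. For rule (5) and every $\gamma$, the solution of (1) is supported on $[0,\lceil\log m/\log\beta\rceil]$.*

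By (a) and Theorem 2, atoms at levels $i/m$ leave an error of order $H/\log^2m$, for large $m$ up to $\exp(cH^{1/3})$ with a small constant $c>0$. In (b), exact truncation has value of order $H$ whenever $\beta(1-p)<1$. At such a fixed truncation fraction, TQC needs $\exp(\Omega(H))$ atoms to recover a constant fraction of that value. The proofs are in Appendix B.3.

### 3.4 Robust Policy Optimization

For a randomized, history-dependent policy $\pi$, define $\mathcal U^\pi_\beta(s)$ as above, with actions included in the history. Let

$$J(\pi,s)=\inf_{Q\in\mathcal U_\beta^\pi(s)}\mathbb E_QZ.$$

This ambiguity set is not rectangular, so the usual robust dynamic program on $\mathcal S$ does not apply.

**Theorem 4 (Nearly optimal stationary policies).** *Consider a finite MDP in which every deterministic stationary policy induces an irreducible chain. Let $g^*$ be the largest value of (2) over these policies, and assume that $\beta$ is unsaturated for each policy attaining it. There is $C$, independent of $\gamma$, such that any such policy $\pi^*$ satisfies*

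$$\sup_\pi J(\pi,s)-J(\pi^*,s)\le CH^{1/3}.$$

*Moreover, $\pi^*$ minimizes $\Lambda_\pi(\theta)$ over deterministic stationary policies, where $\theta$ is its own optimizer in (2).*

Thus $\pi^*$ lies in a one-parameter family of solutions to exponential-utility MDPs (Howard and Matheson, 1972). Hau et al. (2023) use a similar reduction for static entropic value-at-risk. The proof is in Appendix B.4.

## 4 Controlled Examples

The following examples are exact calculations.

**Bernoulli returns.** Take one state, $p=0.45$, $\gamma=0.995$ and $\beta=25/23$. The true value is $90$. Here $g<p$ solves $\mathrm{KL}(g\,\|\,p)=\log\beta$, so $g>0.25$. By (13) below, exact truncation has value above $50$. The recursion in Appendix B.3 shows that TQC with $m=25$ and $k=2$ has value at most $17$.

**Mean-greedy extraction.** Add a second action with a deterministic reward $r_0\in(g,p)$. The rule acts only on the continuation, so the action values are $p+\gamma V$ and $r_0+\gamma V$. A mean-greedy policy always chooses the Bernoulli action. It loses $(r_0-g)H-O(H^{1/3})$ of robust value.

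**Necessity of a recurrence assumption.** Let the first transition have reward $0$ and lead, with equal probabilities, to absorbing states with rewards $0$ and $1$. At $\beta=2$, hard truncation gives value $0$, whereas the minimum of two endpoints gives $\gamma H/4$. Universality therefore fails for general reducible chains.

## 5 Conclusion

Hard truncation evaluates a policy against an adversary whose likelihood-ratio budget accumulates over time. On finite irreducible chains with an unsaturated budget, pool truncation and pool tilting give the same value up to a constant. That value is sensitive to tail resolution, and mean-greedy extraction need not optimize it. These results concern exact fixed points. Sampling error, general function approximation, and finite distorted pools with a uniform anchor remain open.

## Appendix A: Preliminaries

Constants $c,C>0$ may change between lines and never depend on $H$ or $\delta$. We use two elementary bounds:

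$$\Big|\frac{x-R}\gamma-x\Big|\le2\quad(0\le x\le H,\ \gamma\ge\tfrac12),\qquad \frac{x+1-R}{\gamma}\ge x\quad(x\ge0). \tag{6}$$

### A.1 Comparison

**Lemma 1.** *Let $h:[0,1]\to[0,1]$ be nondecreasing and right-continuous, with $h(0)=0$ and $h(1)=1$. Put $Mf=h\circ Tf$. The iterates $M^n\mathbf 1\{x\ge0\}$ decrease to the unique critic $F^h$ fixed by $M$. For measurable $[0,1]$-valued functions $\overline F$ and $\underline F$, the following hold.*

1. *Suppose a critic satisfies $F\le MF$. If $\overline F=1$ for $x\ge H$ and $M\overline F\le\overline F$ on $[0,H]$, then $F(s,x-)\le\overline F(s,x)$.*
2. *If $\underline F=0$ for $x<0$ and $\underline F\le M\underline F$, then $\underline F\le F^h$.*

*Proof.* The operator $M$ preserves order and maps critics to critics, so the iterates decrease. Their limit is a critic. It is fixed by dominated convergence and right-continuity of $h$.

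Translating $f$ by $a$ translates $Mf$ by $\gamma a$. In case 1, induction gives $F(s,x-\gamma^nH)\le\overline F(s,x)$. In case 2, it gives $\underline F(s,x)\le F'(s,x+\gamma^nH)$ for every fixed critic $F'$. Let $n\to\infty$. Applying case 2 to two fixed critics proves uniqueness. ∎

### A.2 Admissibility of the Three Rules

Write $u=G(x)$. Hard truncation satisfies (A1)–(A3) with $b=\max\{\beta,1/(\beta-1)\}$. Indeed, the right side of (A2) is nonpositive when $\beta u\ge1$, and $DG(x)-u=\min\{1-u,(\beta-1)u\}$.

For a pool, let $N\sim\mathrm{Bin}(K,u)$ count the endpoints at or below $x$. Pool truncation gives $DG(x)=\mathbb E\min\{1,N/(K-k)\}$, which implies (A1). The event $N=1$ contributes at least $\beta u(1-Ku)$, giving (A2). The event $1\le N<K$ has probability at least $u(1-u)$, and on it the integrand exceeds $N/K$ by at least $K^{-2}$. Thus (A3) holds, and $b=K^2$ suffices.

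For the pool tilt, the $N$ lowest endpoints have total weight between $N/K$ and $\mathbf 1\{N\ge1\}$, giving (A1). When $N\ge1$, the endpoints above $x+y$ have total weight at most $Ke^{-\eta_0y}$. Hence

$$DG(x)\ge Ku\,(1-G(x+y))^{K-1}(1-Ke^{-\eta_0y})^+,$$

$$DG(x+y)\ge1-(1-u)^K-Ke^{-\eta_0y}.$$

These imply (A2) and (A3) with $b=\max\{K,1/\eta_0\}$.

### A.3 The Bellman Operator in the Lower Tail

Assume (3). Write $\varphi=\varphi_\theta$ and $\xi=R-g$. Since $\beta e^{\Lambda(\theta)+\theta g}=1$,

$$\widetilde P(dr,ds'\mid s)=\beta e^{-\theta(r-g)}\frac{\varphi(s')}{\varphi(s)}P(dr,ds'\mid s)$$

is a Markov kernel. Expand $\varphi_{\theta-u}/\varphi=1+u\chi_1+u^2\chi_2+O(u^3)$. The eigenvector equation at $\theta-u$ reads

$$\widetilde{\mathbb E}_s\Big[e^{u\xi}\frac{\varphi_{\theta-u}}{\varphi}(S')\Big]=e^{\sigma^2u^2/2+O(u^3)}\frac{\varphi_{\theta-u}}{\varphi}(s).$$

Comparing coefficients gives

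$$\widetilde{\mathbb E}_s[\xi+\chi_1(S')]=\chi_1(s),\qquad
\widetilde{\mathbb E}_s\big[\tfrac12\xi^2+\xi\chi_1(S')+\chi_2(S')\big]=\chi_2(s)+\tfrac12\sigma^2. \tag{7}$$

Take a large width $w$ with $w^3=O(H)$, and a shift $\kappa=O(w^{-2})$. We use the coordinates

$$z=H(g+\kappa)-x,\qquad t=z/w,$$

so that large $z$ is the lower tail. For a smooth profile $\psi$, define

$$\Psi(s,z)=\psi(t)+\frac{\chi_1(s)}w\psi'(t)+\frac{\chi_2(s)}{w^2}\psi''(t),\qquad f[\psi]=\varphi(s)e^{-\theta z}\Psi(s,z).$$

Define the residual $\mathcal R[\psi]$ by

$$\beta Tf[\psi]-f[\psi]=\varphi(s)e^{-\theta z}\mathcal R[\psi].$$

It is linear in $\psi$.

**Lemma 2.** *Let $N(t)$ bound $\psi$ and its first three derivatives in absolute value on $[t-1,t+1]$. For $|z|\le H$,*

$$\mathcal R[\psi]=\frac{\sigma^2}{2w^2}\psi''(t)+\theta\Big(\kappa-\frac zH\Big)\psi(t)+O\Big(\frac{(1+t^2)N(t)}{w^3}\Big).$$

*Proof.* The point $(x-R)/\gamma$ has coordinate $z'=(z+\xi-\kappa)/\gamma=z+\xi+d$, where

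$$d=z/H-\kappa+O(1/H). \tag{8}$$

In particular $|d|\le C\min\{1,(1+|t|)w^{-2}\}$. By the definition of $\widetilde P$,

$$\mathcal R[\psi]=\widetilde{\mathbb E}_s\big[e^{-\theta d}\Psi(S',z')\big]-\Psi(s,z).$$

Taylor's formula and (7) give

$$\widetilde{\mathbb E}_s\Psi(S',z+\xi)=\Psi(s,z)+\frac{\sigma^2}{2w^2}\psi''(t)+O(Nw^{-3}).$$

Replacing $z+\xi$ by $z'$ costs $O(|d|N/w)$. Finally, $\Psi(S',z')=\psi(t)+O(N/w)$ and

$$e^{-\theta d}=1+\theta(\kappa-z/H)+O\big((1+t^2)w^{-3}\big).$$

Combining these estimates proves the claim. ∎

## Appendix B: Theoretical Analysis

### B.1 Robust Duality

*Proof of Theorem 1.* Lemma 1 with $h(u)=\min\{1,\beta u\}$ gives existence and uniqueness. Let $F_n\downarrow F^\beta$ be its iterates.

**Upper bound.** We claim that $Q(Z_n\le x)\le F_n(s,x)$ for every measure $Q$ satisfying $Q\le\beta^jP_s$ on $\mathcal F_j$ for $0\le j\le n$. The constraint at $j=0$ says that $Q$ has mass at most one, which proves the case $n=0$.

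For $n\ge1$, let $L_j$ be the density of $Q$ on $\mathcal F_j$. Fix the first transition $\omega=(R_0,S_1)$. For almost every $\omega$, the functions $L_{j+1}(\omega,\cdot)/\beta$ are the densities of a measure satisfying the same constraints from $S_1$. By induction,

$$Q(Z_n\le x)\le\min\{1,\beta TF_{n-1}(s,x)\}=F_n(s,x).$$

Since $Z_n\le Z$, every $Q\in\mathcal U_\beta(s)$ has $Q(Z\le x)\le F^\beta(s,x)$.

**Attainment.** Let $\nu$ be the fixed critic, and set

$$\Gamma_s(dr,ds',dy')=P(dr,ds'\mid s)\,\nu(s')(dy').$$

Let $\Gamma_s(\cdot\mid y)$ be its conditional law given $r+\gamma y'=y$, chosen jointly measurable in $(s,y)$. Since $h$ is $\beta$-Lipschitz, $\nu(s)$ is at most $\beta$ times the law of $r+\gamma y'$ under $\Gamma_s$. Therefore

$$\int\Gamma_s(\cdot\mid y)\,\nu(s)(dy)\le\beta\,\Gamma_s.$$

Draw $Y_0\sim\nu(s)$, and then draw $(R_n,S_{n+1},Y_{n+1})\sim\Gamma_{S_n}(\cdot\mid Y_n)$ successively. By induction, the joint law of the first $n$ transitions and $Y_n$ is at most $\beta^nP_s\otimes\nu(S_n)$. The law $Q$ of the transitions thus belongs to $\mathcal U_\beta(s)$.

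Almost surely $Y_n=R_n+\gamma Y_{n+1}$ and $Y_n\in[0,H]$ for all $n$. Hence $Z=Y_0$, which has law $\nu(s)$. ∎

### B.2 Universality

*Proof of Theorem 2.* By (A1), Lemma 1 and Theorem 1, $V\ge V^\beta=\min_Q\mathbb E_QZ$. Hard truncation is itself admissible, so it suffices to prove the $W_2$ bound. That bound is trivial for bounded $H$, and we assume $H$ is large.

**Step 0: barriers.** Set $w=(\sigma^2H/2\theta)^{1/3}$ and $\kappa=a_1w/H$, so that $z=x_\star-x$. The main term in Lemma 2 becomes

$$\frac{\sigma^2}{2w^2}\big[\psi''+(a_1-t)\psi\big].$$

It vanishes for $\psi_0(t)=\mathrm{Ai}(t-a_1)$. The Airy function and its derivatives decay superexponentially at $+\infty$, so $|\mathcal R[\psi_0]|\le Cw^{-3}$ on $-w\le z\le H$.

Choose a smooth function $k\ge1$ with $k(t)=t-a_1$ for $t\ge a_1+2$. Let $\psi_1$ be the solution of $\psi_1''+(a_1-t)\psi_1=-k$ that equals $1$ on $[a_1+2,\infty)$. Then

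$$\mathcal R[\psi_1]\le-cw^{-2}\qquad(-w\le z\le H).$$

For $t\le a_1+4$, this follows from Lemma 2. For larger $t$, the residual equals $\widetilde{\mathbb E}_se^{-\theta d}-1$, and (8) gives $\theta d\ge\sigma^2/w^2$.

Let $f_\pm=f[w\psi_0\pm B\psi_1]$, with corresponding factors $\Psi_\pm$. For a large constant $B$,

$$\beta Tf_+\le f_+,\qquad\beta Tf_-\ge f_-\qquad(-w\le z\le H). \tag{9}$$

The function $\psi_0$ has a simple zero at $0$, is positive on $(0,\infty)$, and decays superexponentially. Enlarge $B$, then choose a large constant $z_1$, and then take $H$ large. We obtain:

- $|\Psi_\pm|\le C(1+|z|)$ for $z\ge-w$;
- $\Psi_+\ge1$ for $z\ge z_1$, and $\Psi_-\ge1$ at $z=z_1$;
- $\Psi_-\le-1$ on $[-z_1-2,-z_1]$ and on $[w^2,\infty)$.

**Step 1: the lower tail.** Choose a constant $B'$ with $B'f_+\ge1$ on $[z_1,z_1+2]$. Let $\overline F=1$ for $z\le z_1$, and $\overline F=\min\{1,B'f_+\}$ for $z>z_1$.

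By (6) and (9), $\min\{1,\beta T\overline F\}\le\overline F$ for $x\in[0,H]$. By (A1), $F\le\min\{1,\beta TF\}$. Lemma 1 now gives

$$F(s,x_\star-z)\le Ce^{-\theta z/2}\qquad(z\in\mathbb R). \tag{10}$$

**Step 2: mass near $x_\star$.** We show that there are constants $y_0,u_*>0$ such that

$$\max_sF(s,x_\star+y_0)\ge u_*. \tag{11}$$

Suppose not. Let $y_0\ge z_1+4$ and $z\in[-z_1,w^2]$. Put $x=x_\star-z$ and $y=(z+y_0)/2-2\ge0$. By (6) and (10),

$$TF(s,x+y)\le\min\{u_*,Ce^{-\theta(z-y_0)/4}\}\le\sqrt{Cu_*}\,e^{-\theta(z-y_0)/8}.$$

Put $2\zeta=\min\{\theta/8,1/(2b)\}$. Given any $\iota>0$, choose $y_0$ large and then $u_*$ small. Then (1) and (A2) yield

$$F\ge\beta\big(1-\iota e^{-2\zeta z}\big)TF\qquad(-z_1\le z\le w^2). \tag{12}$$

We will show that this linear inequality is impossible for small $\iota$.

First, $F(s,x_\star-w^2)>0$ for every $s$. To see this, tilt the chain at $\theta+1$ instead of $\theta$. The tilted kernel is equivalent to $P$ and has average reward $g'=-\Lambda'(\theta+1)<g$. By the Poisson equation, its expected discounted return is at most $g'H+C$. For $n$ with $\gamma^nH\le1$, the event

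$$\{Z_n+\gamma^nH\le g'H+C+1\}$$

therefore has positive tilted probability, and hence positive $P_s$-probability. By (A1), $F\ge T^nF\ge P_s(Z_n+\gamma^nH\le x)$. Since $x_\star-w^2\ge g'H+C+1$ for large $H$, positivity follows.

Next, put $\theta'=\theta+\zeta$ and $E(s,z)=\varphi_{\theta'}(s)e^{-\theta'z}$. Strict convexity of $\Lambda$ gives $\beta e^{\Lambda(\theta')+\theta'g}>1$. By (8), $d=O(1/w)$ on $|z|\le w^2$. Hence $\beta TE\ge(1+c)E$ there.

Choose a small constant $\alpha>0$ such that $f_-+\alpha E<0$ on $[-z_1-2,-z_1]$, and define

$$\underline F=(f_-+\alpha E)^+\,\mathbf 1\{z\ge-z_1\}.$$

For large $H$, the set $\Omega=\{\underline F>0\}$ is nonempty and lies in $\{-z_1<z<w^2\}$. On $\Omega$, (6) and (9) give

$$\beta T\underline F\ge\beta T(f_-+\alpha E)\ge\underline F+ce^{-\theta'z},\qquad T\underline F\le C(1+|z|)e^{-\theta z}.$$

These constants do not depend on $\iota$. Fix $\iota$ small enough that $\iota e^{2\zeta z_1}<1$ and

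$$\beta\big(1-\iota e^{-2\zeta z}\big)T\underline F\ge\underline F+\tfrac c2e^{-\theta'z}\quad\text{on }\Omega.$$

Let $\mu=\inf_\Omega F/\underline F$. It is finite, and it is positive by the positivity just proved. Since $F\ge\mu\underline F$ everywhere, (12) gives

$$F\ge\mu\big(\underline F+\tfrac c2e^{-\theta'z}\big)\quad\text{on }\Omega.$$

The ratio $e^{-\theta'z}/\underline F$ is bounded away from zero on $\Omega$. This contradicts the definition of $\mu$ and proves (11).

**Step 3: the upper tail.** Write $F_{\min}(x)=\min_sF(s,x)$. By (A1) and (6), $F(s,x+1)\ge\mathbb E_sF(S',x)$ for $x\ge0$. Irreducibility and (11) therefore give $F_{\min}(x_0)\ge u_0$ at $x_0=x_\star+y_0+|\mathcal S|$, for a constant $u_0>0$.

The map $u\mapsto u+u(1-u)/b$ is nondecreasing on $[0,1]$. For $x\ge x_0$ and $v=u_0/(2b)$, (A3) gives

$$1-F_{\min}(x+1+y)\le(1-2v)\big(1-F_{\min}(x)\big)+be^{-y/b}.$$

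Define $x_{j+1}=x_j+1+y$, with $y$ chosen so that $be^{-y/b}=v(1-v)^j$. By induction,

$$1-F_{\min}(x_j)\le(1-v)^j,\qquad x_j-x_0=O(j^2).$$

Together with (10), this bounds the second moment of $\nu(s)$ about $x_\star$. ∎

*Proof of Corollary 1.* Write $g_\vartheta$ for the expression maximized in (2), and let $C_\vartheta=\max\varphi_\vartheta/\min\varphi_\vartheta$. For $Q\in\mathcal U_\beta(s)$,

$$\mathbb E_Qe^{-\vartheta\sum_{j<n}R_j}\le C_\vartheta\,\beta^ne^{n\Lambda(\vartheta)}.$$

Apply Jensen's inequality and the identity $Z=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\sum_{j<n}R_j$. This gives

$$V(s)\ge V^\beta(s)\ge g_\vartheta H-\vartheta^{-1}\log C_\vartheta, \tag{13}$$

which proves the lower bound.

For the upper bound, Theorem 2 covers unsaturated budgets. If $\Lambda$ is linear, then $g$ is the true average reward, and (A1) gives $V(s)\le\mathbb E_sZ=gH+O(1)$.

In the remaining case, $\beta_\vartheta=e^{\vartheta\Lambda'(\vartheta)-\Lambda(\vartheta)}$ lies in $(1,\beta)$ for every $\vartheta>0$. It is an unsaturated budget with optimizer $\vartheta$. Run Steps 0, 2 and 3 with $\beta_\vartheta$ in place of $\beta$. Step 1 is not needed for (12): for large $y_0$ and small $u_*$, (A2) already gives $F\ge\beta_\vartheta TF$ on the required range. Hence

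$$\limsup_{\gamma\to1}V(s)/H\le-\Lambda'(\vartheta)\le g+\vartheta^{-1}\log\beta.$$

Let $\vartheta\to\infty$. ∎

### B.3 Finite Tail Resolution

*Proof of Theorem 3(a).* We use two widths $w=L/\theta\pm C'$, where $C'$ is a constant chosen below. For either width, put

$$\kappa_0=\frac{\pi^2\sigma^2}{2\theta w^2}=\frac{\pi^2\theta\sigma^2}{2L^2}+O(L^{-3}).$$

Take $\psi_\pm=w\sin(\pi t)\mp B$ and $f_\pm=f[\psi_\pm]$. For $w\ge B$ and $t\in[-1,2]$, Lemma 2 gives

$$\mathcal R[\psi_\pm]=\mp\theta\kappa_0B+\theta\Big(\kappa-\kappa_0-\frac zH\Big)\psi_\pm+O(w^{-2}), \tag{14}$$

with an implied constant independent of $B$. Fix $B$ so that $\theta\kappa_0B$ exceeds this error by at least $w^{-2}$.

Next fix $z_1$ so that, for large $w$, we have $\psi_\pm,\Psi_\pm\ge1$ on $[z_1,w-z_1]$. We also require $\Psi_-\le-1$ on the two layers $[-z_1-2,-z_1]$ and $[w+z_1,w+z_1+2]$.

**Lower bound.** Take $w=L/\theta+C'$ and $\kappa=\kappa_0$. By (14), $\beta Tf_+\le f_+$ on $[z_1,w-z_1]$. Define $\overline F$ as in Step 1 above, but set it to zero for $z>w-z_1-2$.

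For $z\le w-z_1-2$, the inequality $h(T\overline F)\le\overline F$ follows as before. For larger $z$, we have $T\overline F\le Ce^{-\theta w}<\delta$ once $C'$ is large, so $h(T\overline F)=0$. Lemma 1 gives $V(s)\ge H(g+\kappa_0)-C$.

**Upper bound.** Take $w=L/\theta-C'$ and $\kappa=\kappa_0+2w/H$. On $[-z_1,w+z_1]$, the middle term of (14) is at least $-Cz_1w/H$. This is at least $-w^{-2}$ when $H/L^3$ is large. Thus $\beta Tf_-\ge f_-$ on that interval.

Put $\delta'=\beta\delta/(\beta-1)$, so that $\beta(\delta'-\delta)=\delta'$. Choose a constant $\alpha>0$ with $\alpha f_-\le\frac12$ on the interval, and set

$$\underline F=(\alpha f_-+\delta')^+\,\mathbf 1\{-z_1\le z\le w+z_1\}.$$

For large $C'$, we have $\alpha f_-\le-ce^{-\theta w}\le-\delta'$ on both layers. Wherever $\underline F>0$, it follows that

$$\beta(T\underline F-\delta)\ge\alpha f_-+\beta(\delta'-\delta)=\underline F.$$

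For large $L$ we have $\underline F\le1$. Since $g>0$, it also vanishes for $x<0$. By (4) and Lemma 1, $F\ge\underline F$, so $F_{\min}(H(g+\kappa)-z_1)\ge c$.

By (4) and (6), each unit increase in $x$ multiplies $F_{\min}-\delta'$ by at least $\beta$, until $F_{\min}$ reaches $1$. Hence $V(s)\le H(g+\kappa_0)+2w+C$. The two bounds prove (a). ∎

*Proof of Theorem 3(b).* Define $n_{-1}=0$ and

$$n_j=\min\{m-k,\lfloor\beta n_{j-1}\rfloor+1\}.$$

This sequence is nondecreasing, and $n_j\ge\min\{m-k,\beta^j\}$ for $j\ge0$. Set $\underline F(x)=\beta n_{\lfloor x\rfloor}/m$ for $x\ge0$, and $\underline F(x)=0$ otherwise. For $x\in[j,j+1)$,

$$m\,T\underline F(x)\ge\beta\big((1-p)n_j+pn_{j-1}\big)\ge\tfrac12(\beta n_j+\beta n_{j-1})\ge n_j-\tfrac12.$$

By (5), $h(T\underline F)\ge\underline F$. Lemma 1 gives $F\ge\underline F$, and $\underline F(j)=1$ as soon as $n_j=m-k$. This occurs by $j=\lceil\log m/\log\beta\rceil$. For $m=25$ and $k=2$, it occurs at $j=17$. ∎

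### B.4 Robust Policy Optimization

*Proof of Theorem 4.* For every deterministic stationary $\pi$, (2) gives

$$\Lambda_\pi(\theta)\ge-\theta g^*-\log\beta=\Lambda_{\pi^*}(\theta).$$

This proves the last assertion. Theorem 1 and (13) give $J(\pi^*,s)\ge g^*H-C$. It remains to construct, against any policy, an adversary with $\mathbb E_QZ\le g^*H+CH^{1/3}$. Our adversary tilts more strongly when it has saved more budget.

**One-step tilts.** For a temperature $\tau>0$, put

$$\lambda_\pi(\tau)=-\tau\Lambda_\pi(1/\tau),\qquad\lambda(\tau)=\max_\pi\lambda_\pi(\tau),$$

where the maximum is over deterministic stationary policies. Let $\varphi$ be the normalized Perron vector, at $1/\tau$, of a maximizing policy. Then

$$\mathbb E_{s,a}\big[e^{-R/\tau}\varphi(S')\big]\ge e^{-\lambda(\tau)/\tau}\varphi(s)\qquad\text{for all }s,a.$$

Otherwise, changing one action would give an irreducible matrix with a smaller Perron root. By Perron–Frobenius theory, the same inequality shows that all maximizing policies share $\varphi$.

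The finitely many analytic functions $\lambda_\pi$ either coincide or cross at isolated points. Therefore $u_\tau=-\tau\log\varphi$ is locally Lipschitz in $\tau$. Also $u_\tau/\tau\to0$ as $\tau\to\infty$.

Define $q_\tau(dr,ds'\mid s,a)\propto e^{-(r+u_\tau(s'))/\tau}P(dr,ds'\mid s,a)$. The preceding inequality becomes

$$\mathbb E_{q_\tau}[R+u_\tau(S')]+\tau\,\mathrm{KL}(q_\tau\,\|\,P)\le\lambda(\tau)+u_\tau(s). \tag{15}$$

**Temperature schedule.** If $\pi$ attains $g^*$, then $\lambda_\pi(\tau)-\tau\log\beta$ has negative second derivative and an interior maximum equal to $g^*$. For every other $\pi$, it stays uniformly below $g^*$. We can therefore choose $\tau_0>0$ with $\lambda(\tau_0)<g^*$. Choose $\tau_1>\tau_0$ with

$$\tau_1\log\beta\ge1+2\max_s|u_{\tau_1}(s)|.$$

On $[0,\tau_1]$, define

$$\Delta(\tau)=g^*-\lambda(\tau\vee\tau_0)+\tau\log\beta.$$

This function is nonnegative and Lipschitz. It has finitely many zeros and grows at least quadratically away from them. With $w=H^{1/3}$, it follows that

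$$\int_0^{\tau_1}\frac{d\tau}{\Delta(\tau)+w^{-2}}\le Cw. \tag{16}$$

Let $\ell$ bound $\log\beta+|\log(dq_\tau/dP)|$ over $\tau\in[\tau_0,\tau_1]$. Set $\tau(y)=\tau_1$ on $[0,2\ell]$. Beyond $2\ell$, solve

$$\tau'(y)=-\iota\big(\Delta(\tau(y))+w^{-2}\big)$$

until $\tau$ reaches zero, and keep it at zero afterward. Here $\iota\le1$ is a small constant chosen below. By (16), $\tau(y)=0$ for $y\ge Cw/\iota$. By Grönwall's inequality,

$$|\tau(y')-\tau(y)|\le C\iota\big(\Delta(\tau(y))+w^{-2}\big)\qquad(|y'-y|\le\ell), \tag{17}$$

with $C$ independent of $\iota$.

**The adversary.** Let $L_n$ be the likelihood ratio after $n$ steps, and let $y_n=n\log\beta-\log L_n$ be the saved budget. The adversary leaves action probabilities unchanged. It uses $P$ when $y_n<\ell$, and $q_{\tau(y_n)\vee\tau_0}$ otherwise. Thus $y_n\ge0$ for all $n$, so the path law $Q$ belongs to $\mathcal U_\beta^\pi(s)$.

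Define the potential

$$U_n=u_{\tau(y_n)\vee\tau_0}(S_n)-\int_0^{y_n}\tau(y)\,dy.$$

If $y_n<\ell$, the choice of $\tau_1$ gives $R_n+U_{n+1}-U_n\le0\le g^*$. Otherwise, condition on the history and the action. The budget has mean increment $\log\beta-\mathrm{KL}$. Writing $\Delta=\Delta(\tau(y_n))$, (15) and (17) give

$$\mathbb E_Q[R_n+U_{n+1}-U_n\mid\mathcal F_n,A_n]\le g^*-\Delta+C\iota(\Delta+w^{-2})\le g^*+w^{-2},$$

once $\iota$ is small enough.

With this $\iota$ fixed, $|U_n|\le Cw$. Multiplying by $\gamma^n$ and summing gives

$$\mathbb E_QZ\le g^*H+Hw^{-2}+2Cw\le g^*H+C'H^{1/3}.\qquad∎$$
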